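# Sharp Bounds for Semi-Supervised Learning with Adversarially Missing Label Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning when a labeler who has seen the training set decides which label information to withhold. Syed and Taskar proved upper and lower bounds for this problem that differ by a factor of four, and their lower bound needs a finite domain and three assumptions. We prove upper and lower bounds, on arbitrary domains, that share the same leading term: the minimax error $r$ of predicting the training labels. We then determine the remainder. With $m$ examples and at most $2^d$ possible targets, error $r+O(r^{3/4}(d/m)^{1/4}+d/m)$ is attainable. When $d$ is at least logarithmic in $m$, no learner can improve the fourth-root term, even if the labeler only erases labels. Coming within $\epsilon$ of $r$ thus takes $\Theta(d/\epsilon^4)$ examples, whereas $O(d/\epsilon^2)$ suffice if some unlabeled examples are hidden from the labeler.

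## 1 Introduction

A semi-supervised learner rarely controls which of its examples are labeled. An annotator may look through a collection before deciding what to skip, or may answer with several candidate labels instead of one. The information that reaches the learner is then truthful, but its selection can depend on the entire sample.

Syed and Taskar [1] modeled this with an adversarial labeler who supplies a penalty $R$ on labelings of the training set. For a classifier $\theta$, let $U(\theta)$ be the maximum, over labelings, of its training loss minus the penalty. Their Theorem 1 bounds the test loss by $U(\theta)$, plus the penalty of the true labeling, plus a uniform convergence term. Their Theorem 2 says that, with $\min R$ normalized to zero, every learner can be made to suffer roughly $U(\hat\theta)/4$ with probability roughly $1/4$. It assumes a finite domain and three conditions called separability, stability and reciprocity. They asked whether the first two conditions are needed.

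*We identify the best attainable 0-1 error with the exact constant, and find the rate at which it can be approached.*

- Theorems 1 and 2 give upper and lower bounds with the same leading term. They need neither a finite domain nor separability.
- Theorem 3, our main lower bound, shows that the fourth-root remainder in Theorem 1 is optimal. It holds for ordinary semi-supervised learning.
- Theorem 4 restores the square-root rate when the learner has unlabeled data that the labeler has not seen.
- Theorem 5 shows that stability cannot simply be dropped.

As in [1], the tightness statements concern labels that are a function of the example.

**Related Work:** Minimax prediction on a fixed unlabeled set was developed by Balsubramani and Freund [2], whose optimal predictors are clipped weighted votes, and was applied to weak supervision in [3]. Anahtarci [4] computes the exact randomized minimax risk when each example has its own set of admissible labels and the supervision does not depend on the target. Our Theorem 2 uses the same classical device of a least favorable prior.

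The work closest to our upper bound is that of Blanc [5], who attains optimal error under several noise models by combining the minimax theorem with randomized, improper classifiers. For adversarially flipped binary labels he uses $\tilde O(d/\epsilon^4)$ examples. Theorem 1(a) follows the same general plan. It covers arbitrary penalties and multiclass labels, and recovers that bound without logarithms. To our knowledge, the dependence on $r$ in Theorem 1(b) and the matching lower bound in Theorem 3 are new.

Blanc and Valiant [6] show that sample-adaptive and oblivious corruption are equivalent up to polynomial factors in the sample size. Larsen, Pabbaraju and Shetty [7] show that adaptively added, correctly labeled examples can spoil the rates of optimal learners. Clean unlabeled data also help in [5], and under random erasure of features [8].

## 2 Learning Framework

Let $\mathcal X$ be any domain, $\mathcal Y$ a set of $k$ labels, and $\Delta$ the simplex of distributions on $\mathcal Y$. We identify labels with vertices of $\Delta$ and make the usual measurability assumptions.

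A training set $(\hat{\mathbf x},\hat{\mathbf y})\sim\mathcal D^m$ is drawn. The labeler then chooses a *label regularization function* $R:\Delta^m\to\mathbb R\cup\{\infty\}$ from a family $\mathcal R(\hat{\mathbf x},\hat{\mathbf y})$. The learner, which may be randomized, sees $(\hat{\mathbf x},R)$ and outputs $\hat g:\mathcal X\to\Delta$. The test loss of a classifier $g$, and the loss of predictions $\mathbf p\in\Delta^m$ against a labeling $\mathbf q\in\Delta^m$, are

$$L_{\mathcal D}(g)=E_{\mathcal D}[1-\langle g(x),y\rangle],\qquad \ell(\mathbf p,\mathbf q)=\frac1m\sum_{i=1}^m(1-\langle p_i,q_i\rangle).$$

These are the 0-1 losses of randomized prediction.

Let $\mathcal H$ be a known class of labeling functions. We call $\mathcal D$ *realizable* if $x\sim\mathcal D_{\mathcal X}$ and $y=h^*(x)$ for some $h^*\in\mathcal H$. The lower bound of [1] concerns finite $\mathcal X$ and $\mathcal H=\mathcal Y^{\mathcal X}$.

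The *version space* is $V(\mathbf x,R)=\{h\in\mathcal H:R(h(\mathbf x))<\infty\}$, which we always take to be nonempty. Define the *value* of $R$ and the *radius* of a set $V\subseteq\mathcal H$ by

$$v(\mathbf x,R)=\min_{\mathbf p\in\Delta^m}\max_{h\in V(\mathbf x,R)}\big(\ell(\mathbf p,h(\mathbf x))-R(h(\mathbf x))\big),\qquad \operatorname{rad}(\mathbf x,V)=\min_{\mathbf p\in\Delta^m}\max_{h\in V}\ell(\mathbf p,h(\mathbf x)).$$

We abbreviate $v=v(\hat{\mathbf x},R)$ and $r=\operatorname{rad}(\hat{\mathbf x},V(\hat{\mathbf x},R))$. From the definitions,

$$v\le\inf_\theta U(\theta)\qquad\text{and}\qquad v+\inf R\le r. \tag{1}$$

We call $R$ *hard* if its values lie in $\{0,\infty\}$, in which case $v=r$. The *hard version* of $R$ replaces every finite value by zero.

### 2.1 Examples of Label Regularization Functions

In *semi-supervised learning*, the labeler reveals any subset of the labels, and $R$ is the hard function that enforces agreement with them.

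In *ambiguous learning*, $R$ confines label $i$ to a set $Y_i$. If the examples are distinct and $\mathcal H$ is unrestricted, then $v=\frac1m\sum_i(1-1/|Y_i|)$. Every deterministic classifier has $U\ge\frac1m|\{i:|Y_i|>1\}|$, which equals $2v$ for binary labels. So the first inequality in (1) can lose a factor of two.

*Laplacian* and *posterior* regularizers add finite penalties to these functions. Finite penalties can also describe *mislabeling*. If $\tilde{\mathbf y}$ is a corrupted labeling and $R(\mathbf q)=\ell(\tilde{\mathbf y},\mathbf q)$, then $v\le0$ and $R(\hat{\mathbf y})$ is the fraction of corrupted labels. This is how Theorem 1(a) recovers the bound of [5] mentioned above.

## 3 Upper and Lower Bounds

We first fix two measures of the complexity of $\mathcal H$. All proofs are in the supplement, and $c,C$ denote positive absolute constants.

**Definition 1** (Complexity). *Let $\Pi(m)$ be the largest number of labelings that $\mathcal H$ induces on $m$ points. With $\boldsymbol\sigma_i$ independent and uniform on $\{\pm1\}^k$, let*

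$$\rho_m(\mathcal H)=E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\langle\boldsymbol\sigma_i,h(\hat x_i)\rangle .$$

We write $\rho_m$ for $\rho_m(\mathcal H)$. Standard bounds give $\rho_m\le\sqrt{2\ln\Pi(m)/m}$ in general, and $\rho_m\le C\sqrt{d/m}$ for binary classes of VC dimension $d$.

Our upper bounds are attained by Algorithm 1 of Section 4. They assume nothing about $\mathcal R$.

**Theorem 1.** *(a) Let $\rho\in(0,1]$ be a known upper bound on $\rho_m$. There is a learner such that, for every $\mathcal D$, with probability at least $1-\delta$, for all $R$,*

$$L_{\mathcal D}(\hat g)\le v+\min_{h\in\mathcal H}\big(R(h(\hat{\mathbf x}))+\ell(h(\hat{\mathbf x}),\hat{\mathbf y})\big)+7\sqrt\rho+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*For realizable $\mathcal D$, the minimum is at most $R(\hat{\mathbf y})$.*

*(b) Let $\xi=(\ln\Pi(2m)+\ln(8/\delta))/m$. There is a learner such that, for every realizable $\mathcal D$, with probability at least $1-\delta$, for all $R$ with $R(\hat{\mathbf y})<\infty$,*

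$$L_{\mathcal D}(\hat g)\le r+C\big(r^{3/4}\xi^{1/4}+\xi\big).$$

By (1), part (a) improves the leading term of [1] in the realizable case, at the price of a larger remainder. The two bounds contain the same unknown term $R(\hat{\mathbf y})$, so a learner can compare them and keep the classifier with the better guarantee. When all labels are revealed, $r=0$ and part (b) gives the fast rate $O(\xi)$.

A general lower bound needs the labeler to be able to hide something. We use a single assumption.

**Assumption 1** (Concealment). *For a given $\mathcal D_{\mathcal X}$ and nonempty $V\subseteq\mathcal H$, there is a set $\mathcal E\subseteq\mathcal X^m$ of probability at least $1-\delta$ such that each $\mathbf x\in\mathcal E$ admits a function $R_{\mathbf x}\in\bigcap_{h\in V}\mathcal R(\mathbf x,h(\mathbf x))$. The concealment is* exact *if also $V(\mathbf x,R_{\mathbf x})=V$ on $\mathcal E$.*

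The stability and reciprocity assumptions of [1] imply exact concealment (Supplement D). In semi-supervised learning every $V$ is concealed with $\delta=0$, by revealing just the labels on which its members agree. If $\mathcal H$ is finite, revealing the labels in a fixed region exactly conceals the set of hypotheses that are almost surely correct there, with $\delta$ exponentially small in $m$.

**Theorem 2.** *Suppose Assumption 1 holds and the labeler plays $R_{\hat{\mathbf x}}$ on $\mathcal E$. The following hold for every learner.*

*(a) We have*

$$\sup_{h^*\in V}E[L_{\mathcal D}(\hat g)]\ge E[\operatorname{rad}(\hat{\mathbf x},V)]-2\sqrt2\,\rho_m-\delta .$$

*Under exact concealment, $\operatorname{rad}(\hat{\mathbf x},V)=r\ge v+\inf R$ on $\mathcal E$.*

*(b) Suppose also that the concealment is exact, $\mathcal X$ is finite, $\mathcal H=\mathcal Y^{\mathcal X}$, and $\mathcal R$ is separable. Then for some $h^*\in V$, with probability at least $(1-\delta)/2$,*

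$$\ell(\hat g(\hat{\mathbf x}),\hat{\mathbf y})\ge\frac12\Big(\sup_{\mathbf q}\big(\ell(\hat g(\hat{\mathbf x}),\mathbf q)-R(\mathbf q)\big)+\inf R\Big).$$

Under exact concealment, Theorem 2(a) matches the leading term of Theorem 1 applied to the hard version of $R$. Both the factor of four and the additive gap $R(\hat{\mathbf y})-\min R$ of [1] disappear. Part (b) allows a literal comparison: after uniform convergence, it is Theorem 2 of [1] with both occurrences of $1/4$ raised to $1/2$.

The remainders in Theorems 1(a) and 2(a) are of order $\sqrt{\rho_m}$ and $\rho_m$. One might expect the square root to be an artifact of our analysis. The next theorem shows that every learner pays it.

**Theorem 3.** *Let $\eta\in(0,1]$, and let $d,m$ be positive integers with $s=\eta m/d\ge C$ and $d\ge C\ln s$. There is a binary class $\mathcal H$ on a finite domain, with $|\mathcal H|\le2^d$, that has the following property. For every learner, there are a realizable $\mathcal D$ and a randomized labeler who only erases labels, at most $\eta m$ of them in expectation, such that with probability at least $10^{-3}$,*

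$$r\le\eta/4\qquad\text{and}\qquad L_{\mathcal D}(\hat g)\ge r+c\,\eta^{3/4}(d/m)^{1/4}.$$

*There are also such a distribution and labeler with $E[L_{\mathcal D}(\hat g)-r]\ge c\,\eta^{3/4}(d/m)^{1/4}$.*

In this range, at a fixed small $\delta$, Theorem 1(b) is optimal up to a constant simultaneously in the radius, $\ln|\mathcal H|$ and $m$. The class has VC dimension at most $d$, so the case $\eta=1$ also matches Theorem 1(a). Hence, for small $\epsilon$ and $d\ge C\ln(1/\epsilon)$, the sample size beyond which every class of VC dimension $d$ can be learned to error $r+\epsilon$ is $\Theta(d/\epsilon^4)$.

To see the idea, take $\eta=1$. The labeler leaves $n\approx\sqrt{m/d}$ hypotheses in the version space. On the sample they look independent, so their majority vote beats guessing by about $n^{-1/2}$ against each of them. On new examples, each false hypothesis has correlation about $-1/n$ with the target, which cancels this advantage. The labeler hides the correlation by choosing the false hypotheses after seeing the sample.

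This strategy requires the labeler to see all of the learner's examples.

**Theorem 4.** *Suppose $\mathcal D$ is realizable and $R(\hat{\mathbf y})<\infty$. There is a learner that, given $m'$ further unlabeled examples drawn from $\mathcal D_{\mathcal X}$ independently of $(\hat{\mathbf x},R)$, achieves*

$$E[L_{\mathcal D}(\hat g)-v-R(\hat{\mathbf y})]\le2\sqrt2\,(\rho_m+\rho_{m'+1}).$$

Finally, we return to the question raised in [1]. Theorem 2(a) gives a sharp lower bound without separability. Some substitute for stability, however, is necessary.

**Theorem 5.** *For each $\epsilon\in(0,1/4)$ there are a finite $\mathcal X$ and a distribution $\mathcal D_{\mathcal X}$ such that the following holds for $\mathcal H=\{\pm1\}^{\mathcal X}$ and all large $m$. There are a separable, reciprocal family $\mathcal R$ of hard functions and a learner such that, for every $h^*$, with probability at least $1-\epsilon$, every $R\in\mathcal R(\hat{\mathbf x},\hat{\mathbf y})$ satisfies*

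$$R(\hat{\mathbf y})=0,\qquad v\ge1/4,\qquad L_{\mathcal D}(\hat g)\le3\epsilon .$$

## 4 Algorithm

An optimal $\mathbf p$ in the definition of $v$ says nothing about new examples. We therefore approximate it by a function of a few members of $\mathcal H$, using the familiar method of playing a no-regret algorithm against best responses [9]. Let $\operatorname{Proj}$ denote Euclidean projection onto $\Delta$.

---

**Algorithm 1** Averaged projected votes

1. **Given:** $\hat{\mathbf x}$, $R$, any $h_0\in V(\hat{\mathbf x},R)$, and a number of rounds $T$.
2. For $t=1,\dots,T$:
   - Set $g_t(x)=\operatorname{Proj}\big(h_0(x)+T^{-1/2}\sum_{s=1}^{t-1}h_s(x)\big)$.
   - Find $h_t\in\mathcal H$ maximizing $\ell(g_t(\hat{\mathbf x}),h(\hat{\mathbf x}))-R(h(\hat{\mathbf x}))$.
3. **Return:** $\hat g=\frac1T\sum_{t=1}^Tg_t$.

---

**Theorem 6.** *The output of Algorithm 1 satisfies*

$$\max_{h\in\mathcal H}\big(\ell(\hat g(\hat{\mathbf x}),h(\hat{\mathbf x}))-R(h(\hat{\mathbf x}))\big)\le v+2/\sqrt T.$$

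*If $R$ is hard, the right side can be replaced by $r+5w/\sqrt T$, where $w=\max_{h\in V(\hat{\mathbf x},R)}\ell(h_0(\hat{\mathbf x}),h(\hat{\mathbf x}))$. Moreover, $r\le w\le2r$.*

Theorem 1(a) uses $T=\lceil1/\rho\rceil$. Theorem 1(b) uses the hard version of $R$ and $T=\lceil\sqrt{1+w/\xi}\rceil$. In semi-supervised learning, each round is one weighted empirical risk minimization over $\mathcal H$, with large weights enforcing the revealed labels. The computation of $w$ is another such call.

When $\mathcal X$ is finite and $\mathcal H=\mathcal Y^{\mathcal X}$, every classifier is a mixture of members of $\mathcal H$. Uniform convergence over $\mathcal H$ then covers $\hat g$ for arbitrarily large $T$. In this setting, which is that of the lower bound in [1], our upper and lower remainders are both $O(\sqrt{|\mathcal X|\ln k/m})$ apart from confidence terms.

## 5 Future Work

Theorem 3 requires $d$ to grow logarithmically with $m/d$, and we do not know the exact exponent for fixed VC dimension. For infinite VC classes, Theorem 1(b) contains a logarithm that our lower bound does not. It would also be useful to know the exact tradeoff between $m$ and $m'$ in Theorem 4. Our results are theoretical, and we have not tested whether human annotators produce anything like the effect in Theorem 3.

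## Supplement

### A Tools

Write $P$ and $\hat P$ for population and sample averages. Let $\operatorname{Rad}(\mathcal F)=E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(z_i)$, where the $\sigma_i$ are independent signs. We use four standard facts.

**(F1)** For a $[0,1]$-valued class, $E\sup_f\pm(P-\hat P)f\le2\operatorname{Rad}(\mathcal F)$. With probability at least $1-\delta$, $\sup_f(P-\hat P)f\le2\operatorname{Rad}(\mathcal F)+\sqrt{\ln(1/\delta)/(2m)}$.

**(F2)** [10] If the maps $\psi_i:\mathbb R^k\to\mathbb R$ are $\lambda$-Lipschitz in the Euclidean norm, then

$$E\sup_f\sum_i\sigma_i\psi_i(f(x_i))\le\sqrt2\lambda\,E\sup_f\sum_i\langle\boldsymbol\sigma_i,f(x_i)\rangle.$$

The right side is unchanged by taking the convex hull of the class.

**(F3)** [11, Theorem 5.1] For a $\{0,1\}$-valued class with growth function at most $\Pi$, each of the events

$$\{\exists f:Pf-\hat Pf>2\sqrt{uPf}\},\qquad\{\exists f:\hat Pf-Pf>2\sqrt{u\hat Pf}\}$$

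has probability at most $4\Pi(2m)e^{-mu}$. Outside them we have, respectively, $Pf\le2\hat Pf+4u$ and $\hat Pf\le2Pf+4u$ for all $f$.

**(F4)** [12, Theorem 2.1] For a $[0,1]$-valued class with variances at most $a$, with probability at least $1-e^{-u}$,

$$\sup_f(P-\hat P)f\le4\operatorname{Rad}(\mathcal F)+\sqrt{2au/m}+4u/(3m).$$

For a finitely supported distribution $\mu$ on $\mathcal H$, put $f_\mu=\sum_h\mu(h)h$ and $\varphi_\mu(x)=1-\|f_\mu(x)\|_\infty$. Let $V\subseteq\mathcal H$, and let $\kappa:V\to\mathbb R$ take finitely many values. The minimax theorem for finite games gives

$$\min_{\mathbf p}\max_{h\in V}\big(\ell(\mathbf p,h(\mathbf x))-\kappa(h)\big)=\max_{\mu\text{ on }V}\Big(\frac1m\sum_i\varphi_\mu(x_i)-E_\mu\kappa\Big). \tag{2}$$

Since $\|\cdot\|_\infty$ is 1-Lipschitz, (F1) and (F2) give

$$E\sup_\mu\pm(P-\hat P)\varphi_\mu\le2\sqrt2\,\rho_m. \tag{3}$$

We also need two properties of Algorithm 1. Let $\mathcal G_T(\mathcal H')$ be the set of averages $\frac1T\sum_tg_t$ obtained from arbitrary sequences $h_0,h_1,\ldots$ in $\mathcal H'\subseteq\mathcal H$.

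**Lemma 1.** *The losses $(x,y)\mapsto1-\langle g(x),y\rangle$, for $g\in\mathcal G_T(\mathcal H')$, have Rademacher complexity at most $\sqrt2(1+\sqrt T/2)\rho_m(\mathcal H')$.*

*Proof.* We have $g_t=\operatorname{Proj}(\lambda_tf)$ with $f\in\operatorname{conv}\mathcal H'$ and $\lambda_t=1+(t-1)/\sqrt T$. Projection is 1-Lipschitz, so (F2) bounds the complexity for round $t$ by $\sqrt2\lambda_t\rho_m(\mathcal H')$. The supremum of an average is at most the average of the suprema, and the $\lambda_t$ average to at most $1+\sqrt T/2$. ∎

**Lemma 2.** *If at most half of $h_1(x),\dots,h_{t-1}(x)$ differ from $h_0(x)$, then $g_t(x)=h_0(x)$.*

*Proof.* In the vector being projected, coordinate $h_0(x)$ exceeds every other coordinate by at least 1. Such a vector projects to that vertex. ∎

### B Proof of Theorem 6

Fix $i$, and write $e_t=h_t(\hat x_i)$ and $p_t=g_t(\hat x_i)$, with $g_{T+1}$ defined by the same formula. Then $p_t$ maximizes

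$$\sum_{1\le s<t}\langle p,e_s\rangle-\tfrac{\sqrt T}2\|p-e_0\|^2$$

over $\Delta$. The follow-the-regularized-leader inequality [13, Lemma 2.3] therefore gives, for all $p\in\Delta$,

$$\sum_{t=1}^T\langle p-p_t,e_t\rangle\le\frac{\sqrt T}2\|p-e_0\|^2+\sum_{t=1}^T\langle p_{t+1}-p_t,e_t\rangle. \tag{4}$$

Since $\|p-e_0\|^2\le2$ and $\|p_{t+1}-p_t\|\le T^{-1/2}$, the right side is at most $2\sqrt T$.

Let $\mathbf p^*$ attain $v$. Apply (4) with $p=p_i^*$ and average over $i$. Suppressing $\hat{\mathbf x}$, for every $h$ we get

$$\ell(\hat g,h)-R(h)\le\frac1T\sum_t\big(\ell(g_t,h_t)-R(h_t)\big)\le\frac1T\sum_t\big(\ell(\mathbf p^*,h_t)-R(h_t)\big)+\frac2{\sqrt T}\le v+\frac2{\sqrt T}.$$

Now let $R$ be hard. Taking $\mathbf p=h_0(\hat{\mathbf x})$ shows $r\le w$. The inequality $\ell(h_0,h)\le\ell(\mathbf p^*,h_0)+\ell(\mathbf p^*,h)$ shows $w\le2r$.

Since $\|p-e_0\|^2\le2(1-\langle p,e_0\rangle)$, the first term on the right of (4) averages to at most $w\sqrt T$. By Lemma 2 and Markov's inequality, each $g_t$ differs from $h_0$ on at most a $2w$ fraction of the sample. So $g_{t+1}$ and $g_t$ differ on at most a $4w$ fraction, and the second term averages to at most $4w\sqrt T$. The preceding display then holds with $5w$ in place of $2$. ∎

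### C Proof of Theorem 1

**Part (a).** For every $R$, the output lies in the fixed class $\mathcal G_T(\mathcal H)$. By Lemma 1 and (F1), with probability at least $1-\delta$, for all $R$,

$$L_{\mathcal D}(\hat g)\le\ell(\hat g,\hat{\mathbf y})+2\sqrt2(1+\sqrt T/2)\rho+\sqrt{\ln(1/\delta)/(2m)}.$$

For each $h\in\mathcal H$, Theorem 6 gives

$$\ell(\hat g,\hat{\mathbf y})\le\ell(\hat g,h)+\ell(h,\hat{\mathbf y})\le v+R(h)+\ell(h,\hat{\mathbf y})+2/\sqrt T.$$

As $1/\rho\le T\le2/\rho$, the terms involving $T$ total at most $4\sqrt\rho+2\sqrt2\rho\le7\sqrt\rho$.

**Part (b).** For each integer $T\ge1$ define the nonrandom class $\mathcal H_T=\{h\in\mathcal H:L_{\mathcal D}(h)\le4T^2\xi\}$. Put $\hat e=\sup_{h\in\mathcal H_T}\ell(h,\hat{\mathbf y})$. Integrating the second tail bound in (F3) gives

$$E\hat e\le8T^2\xi+4(\ln(4\Pi(2m))+1)/m\le16T^2\xi.$$

Given the sample, $\sum_i\langle\boldsymbol\sigma_i,h(\hat x_i)-h^*(\hat x_i)\rangle$ is a sum of at most $2m\hat e$ independent signs for each $h\in\mathcal H_T$. Subtracting the $h^*$ term does not change the expected supremum. The maximal inequality for sub-Gaussian variables thus yields

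$$\rho_m(\mathcal H_T)\le2\sqrt{E\hat e\,\ln\Pi(m)/m}\le8T\xi .$$

By Lemma 2, $g_t(x)=h^*(x)$ unless $h_0$ errs at $x$ or more than half of $h_1,\dots,h_{t-1}$ do. By Markov's inequality, the loss of each $g\in\mathcal G_T(\mathcal H_T)$ has mean, and hence variance, at most $12T^2\xi$.

Apply Lemma 1 and (F4) with $u=\ln(4T^2/\delta)\le2Tm\xi$, and take a union bound over $T$. With probability at least $1-\delta/2$,

$$L_{\mathcal D}(g)\le\ell(g,\hat{\mathbf y})+CT^{3/2}\xi\qquad\text{for all }T\ge1,\ g\in\mathcal G_T(\mathcal H_T). \tag{5}$$

By (F3), with probability at least $1-\delta/2$, all $h\in\mathcal H$ satisfy $L_{\mathcal D}(h)\le2\ell(h,\hat{\mathbf y})+4\xi$.

Assume both events and take any $R$ with $R(\hat{\mathbf y})<\infty$. The version space contains $h^*$, so each of its members has training error at most $2w$ and test error at most $4(w+\xi)$. For $T=\lceil\sqrt{1+w/\xi}\rceil$ it is therefore contained in $\mathcal H_T$, and (5) applies to $\hat g$. Theorem 6 gives

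$$\ell(\hat g,\hat{\mathbf y})\le r+5w/\sqrt T\le r+5T^{3/2}\xi.$$

Finally, $T^{3/2}\xi\le3(w+\xi)^{3/4}\xi^{1/4}$ and $w\le2r$. ∎

### D Proof of Theorem 2

We first recall the assumptions of [1], where $\mathcal X$ is finite and $\mathcal H=\mathcal Y^{\mathcal X}$.

- *Separability:* each $R\in\mathcal R(\mathbf x,\mathbf y)$ has label sets $(Y_a)_{a\in\mathcal X}$ such that $R(\mathbf q)<\infty$ exactly when every $q_i$ is supported on $Y_{x_i}$.
- *$\gamma$-Stability:* if the empirical distributions of $\mathbf x,\mathbf x'$ are within $\gamma$ in supremum norm, then each $R\in\mathcal R(\mathbf x,h(\mathbf x))$ has a counterpart $R'\in\mathcal R(\mathbf x',h(\mathbf x'))$ with the same version space.
- *Reciprocity:* if $R\in\mathcal R(\mathbf x,\mathbf y)$ and $R(\mathbf y')<\infty$, then $R\in\mathcal R(\mathbf x,\mathbf y')$.

The last two imply exact concealment. Let $\mathcal E$ consist of the samples whose empirical distribution is within $\gamma/2$ of $\mathcal D_{\mathcal X}$. By Hoeffding's inequality it has probability at least $1-\delta$ once $m\ge2\gamma^{-2}\ln(2|\mathcal X|/\delta)$. Take $\mathbf x_0\in\mathcal E$ and $R_0\in\mathcal R(\mathbf x_0,h(\mathbf x_0))$, with version space $V\neq\emptyset$. For each $\mathbf x\in\mathcal E$, stability supplies $R_{\mathbf x}$ with version space $V$. Reciprocity makes $R_{\mathbf x}$ available under every target in $V$.

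Concealment is much weaker than stability read literally. If $m\ge1/\gamma$, stability can be chained, one example at a time, to reach any constant sample $(a,\dots,a)$. Membership in $V$ then depends only on $h(a)$, for every $a$, which forces $V=\mathcal H$ when $|\mathcal X|\ge2$.

**Part (a).** Draw $h^*$ from a finitely supported $\mu$ on $V$, independently of $\hat{\mathbf x}$. On $\mathcal E$, the learner's input does not depend on $h^*$. Given $\hat{\mathbf x}\in\mathcal E$ and the learner's randomness, the average loss is thus

$$E_x[1-\langle\hat g(x),f_\mu(x)\rangle]\ge P\varphi_\mu.$$

Hence $\sup_{h^*}E[L_{\mathcal D}(\hat g)]\ge\sup_\mu P\varphi_\mu-\delta$. By (2) and (3), $E[\operatorname{rad}(\hat{\mathbf x},V)]\le\sup_\mu P\varphi_\mu+2\sqrt2\rho_m$. The last assertion follows from (1).

**Part (b).** By separability and exactness, $V$ is a product $\prod_aV_a$, and $V_{x_i}=Y_{x_i}$ for every $\mathbf x\in\mathcal E$. Choose $h,h'\in V$ that differ wherever $|V_a|\ge2$. Checking each example separately shows that

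$$\ell(\mathbf p,\mathbf q)\le\ell(\mathbf p,h(\mathbf x))+\ell(\mathbf p,h'(\mathbf x))\qquad\text{whenever }R_{\mathbf x}(\mathbf q)<\infty.$$

On $\mathcal E$, the learner's input is the same under $h$ and $h'$, and the claimed inequality holds for at least one of them. One of the two therefore satisfies it with probability at least $(1-\delta)/2$. ∎

### E Proof of Theorem 3

We take $C$ large, so that $s$ and the integer $n$ below exceed any required absolute constant. Labels are $\pm1$. Let $n$ be an odd integer in $[10\sqrt s,10\sqrt s+2]$, and set

$$\beta=\tanh(1/n),\qquad\Lambda=e^{(\eta m+2)/n^2},\qquad K=n^6\lceil\Lambda\rceil,\qquad M=K^4.$$

Note that $n\le12\sqrt s\le s$ and $\ln\Lambda\le d/50$.

**The class.** There is a hypothesis $h_{b,j}$ for each *block* $b\in[n]$ and *index* $j\in[M]$. Examples are of three types.

- A *main* example is an array $x\in\{\pm1\}^{n\times M}$, and $h_{b,j}(x)=x_{b,j}$.
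- A *key* is a pair $(b',a)\in[n]\times\{\pm1\}^M$. Here $h_{b,j}(b',a)$ equals $a_j$ if $b'=b$, and $+1$ otherwise.
- A single *dummy* example is labeled $+1$ by all hypotheses.

We have $\ln|\mathcal H|\le25\ln n+4\ln2+4d/50\le d/2$, so $|\mathcal H|\le2^d$.

**The distribution.** We choose $\mathcal D$ at random. Pick $B\in[n]$ and $J\in[M]$ uniformly, and let $h^*=h_{B,J}$. Split $[M]$ into $K$ fixed groups of size $K^3$. In every block $b\ne B$, independently choose one uniform *candidate* index from each group.

An example is main with probability $\eta/2$, a uniform key with probability $\eta/2$, and the dummy otherwise. In a main example, $y=x_{B,J}$ is a uniform sign. Given $y$, the other entries are independent, with mean $-\beta y$ at candidates and mean zero elsewhere.

**The labeler.** Let $m_1$ be the number of main training examples and $y_1,\dots,y_{m_1}$ their labels. For a column $z$ of entries on these examples, define

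$$\omega(z)=\prod_{i=1}^{m_1}(1-\beta y_iz_i)^{-1}.$$

The labeler sets $j_B=J$. Independently for each $b\ne B$, it selects a candidate $j_b$ with probability proportional to $\omega$ of that candidate's column. It reveals the labels of the dummy examples and of the keys $(b,a)$ with $a_{j_b}=+1$, and erases the rest.

At most $\eta m$ labels are erased in expectation. Every revealed label is $+1$ under every $h_{b,j_b}$, including $h^*$. In particular, the learner's input is a function of $\hat{\mathbf x}$ and $\mathbf j=(j_1,\dots,j_n)$.

**Step 1: an ideal experiment.** Given $\mathcal D$, draw two further independent main examples $x',x''$. Call the law of $(B,\mathbf j,\hat{\mathbf x},x',x'')$, averaged over $\mathcal D$, the *real* law.

For a main example $x$, write $u_b=x_{b,j_b}$ and

$$W_b(x)=\prod_{b'\ne b}(1-\beta u_bu_{b'}).$$

In the *ideal* law, $B,j_1,\dots,j_n$ are independent and uniform. The training examples are i.i.d. and independent of them. They have the same type probabilities and key distribution as before, but main examples are uniform. Given all this, $x'$ and $x''$ are independent, with density $W_B$ relative to the uniform distribution.

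**Lemma 3.** *The real and ideal laws are within $n^{-2}$ in total variation.*

*Proof.* Condition on the example types, the keys, $B$, $j_B$, and all entries in block $B$. These have the same law in both experiments, and they determine the labels $y_1,\dots,y_{m_1+2}$ of the main examples, including $x'$ and $x''$. The remaining blocks, each with its selected index, are conditionally independent in both experiments. Fix one such block.

Let $\mathsf U$ be the uniform law on columns $z\in\{\pm1\}^{m_1+2}$. Let $\mathsf P$ have density $\lambda(z)=\prod_{i=1}^{m_1+2}(1-\beta y_iz_i)$ relative to $\mathsf U$, and let $\mathsf Q$ have density $\omega$ relative to $\mathsf P$. Thus $\mathsf Q$ is uniform on the training entries and biased on the last two.

In the real experiment, candidate columns have law $\mathsf P$ and the others have law $\mathsf U$. In the ideal experiment, $j_b$ is uniform, its column has law $\mathsf Q$, and the others have law $\mathsf U$.

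Put $\Lambda_1=e^{(m_1+2)/n^2}$. Since $1+\beta^2\le(1-\beta^2)^{-1}=\cosh^2(1/n)\le e^{1/n^2}$,

$$E_{\mathsf P}\omega^2=(1-\beta^2)^{-m_1}\le\Lambda_1,\qquad E_{\mathsf U}\lambda^2=(1+\beta^2)^{m_1+2}\le\Lambda_1 .$$

We pass from the real block to the ideal one in two moves. The first is the standard comparison for a likelihood encoder [14]. Let $\omega_1,\dots,\omega_K$ be the candidates' weights, $\bar\omega$ their average, and $\iota$ the selected group. Relative to $\mathsf P^K$ times the uniform law on $[K]$, the candidate columns and $\iota$ have joint density $\omega_\iota/\bar\omega$. Replace this density by $\omega_\iota$. The cost in total variation is

$$\tfrac12E\big[\omega_\iota\,|1/\bar\omega-1|\big]=\tfrac12E|1-\bar\omega|\le\tfrac12\sqrt{\Lambda_1/K}.$$

Now $\iota$ is uniform and the groups are independent given $\iota$. The selected candidate has law $\mathsf Q$, and the other candidates have law $\mathsf P$.

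For the second move, note that the positions of the unselected candidates are not recorded. The columns of each unselected group therefore have density $K^{-3}\sum_{l=1}^{K^3}\lambda(z_l)$ relative to independent uniform columns. Replacing them by uniform columns costs at most $\frac12\sqrt{\Lambda_1/K^3}$ per group, and at most $\frac12\sqrt{\Lambda_1/K}$ in total. The result is the ideal block.

Finally, $m_1$ is binomial with parameters $m$ and $\eta/2$, and $e^{1/n^2}-1\le2/n^2$. Hence $E\Lambda_1\le\Lambda$. Summing over blocks and using Jensen's inequality bounds the total distance by $n\sqrt{\Lambda/K}\le n^{-2}$. ∎

**Step 2: the radius is small.** Work in the ideal experiment and condition on $\mathbf j$.

A hypothesis $h_{b,j}$ with $j\ne j_b$ is eliminated by any key $(b,a)$ with $a_{j_b}=+1$ and $a_j=-1$. Each example is such a key with probability $\eta/(8n)$. So the version space is exactly $\{h_{b,j_b}:b\in[n]\}$, except with probability at most

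$$|\mathcal H|e^{-\eta m/(8n)}\le e^{d-d\sqrt s/96}\le n^{-2}.$$

Predict $\operatorname{sign}(S)$ on main examples, where $S=\sum_bu_b$, and predict $+1$ elsewhere. Since $ES^2=n$ and $ES^4\le3n^2$, Hölder's inequality gives $E|S|\ge\sqrt{n/3}$. By symmetry, $E[u_b\operatorname{sign}S]\ge1/\sqrt{3n}$. Against each $h_{b,j_b}$, the mistakes are therefore i.i.d. with probability

$$\pi\le\frac\eta4\Big(1-\frac1{\sqrt{3n}}+\frac1n\Big),$$

where the last term accounts for keys.

By Bernstein's inequality, the fraction of mistakes exceeds $\pi+\eta/n$ with probability at most $e^{-\eta m/n^2}\le e^{-d/144}\le n^{-3}$. Take a union bound over $b$ and apply Lemma 3. In the real experiment, with probability at least $1-3n^{-2}$,

$$r\le\frac\eta4\Big(1-\frac1{\sqrt{3n}}+\frac5n\Big)\le\frac\eta4\Big(1-\frac1{2\sqrt n}\Big). \tag{6}$$

**Step 3: no learner gains that advantage on new examples.** Let $G(x)\in[-1,1]$ be the mean label under $\hat g(x)$. Let $\alpha=E_{\mathcal D}[G(x)y\mid x\text{ is main}]$, a random variable determined by $\mathcal D$ and $\hat g$. Counting only main examples,

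$$L_{\mathcal D}(\hat g)\ge\frac\eta4(1-\alpha). \tag{7}$$

Let $y'=x'_{B,j_B}$ and $y''=x''_{B,j_B}$. In the real experiment,

$$E\alpha=E[G(x')y'],\qquad E\alpha^2=E[G(x')y'\,G(x'')y''].$$

We bound the two right sides in the ideal experiment. Condition on $\mathbf j$, $\hat{\mathbf x}$ and the learner's randomness. Then $G$ is fixed and $B$ is uniform. The two quantities become $\frac1n\sum_b\alpha_b$ and $\frac1n\sum_b\alpha_b^2$, where $\alpha_b=E_0[Gu_bW_b]$ and $E_0$ averages over a uniform main example.

For the first, put $t=S/n$. For $a=\pm1$ we have $1-\beta a=e^{-a/n}/\cosh(1/n)$. Hence $W_b=Ae^{-u_bt}$ with $A=(1-\beta)^{-1}\cosh(1/n)^{-n}\le2$, and

$$\frac1n\sum_bu_bW_b=A\,(t\cosh t-\sinh t).$$

The term linear in $t$ cancels, which is the reason for our choice of $\beta$. The power series gives $|t\cosh t-\sinh t|\le|t|^3/e\le t^2/2$ on $[-1,1]$. Thus $\frac1n\sum_b\alpha_b\le E_0t^2=1/n$.

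For the second, $E_0(W_b-1)^2=(1+\beta^2)^{n-1}-1\le2/n$. By Cauchy–Schwarz, $\alpha_b^2\le2(E_0[Gu_b])^2+4/n$. The $u_b$ are orthonormal, so $\sum_b(E_0[Gu_b])^2\le1$. Thus $\frac1n\sum_b\alpha_b^2\le6/n$.

Both integrands lie in $[-1,1]$, so Lemma 3 transfers these bounds to the real experiment:

$$E\alpha\le2/n,\qquad E\alpha^2\le7/n. \tag{8}$$

**Step 4: conclusion.** By (8) and Cantelli's inequality, with probability at least $1/701$,

$$\alpha\le E\alpha+0.1/\sqrt n\le0.2/\sqrt n.$$

This event and (6) hold together with probability at least $1/701-3n^{-2}\ge10^{-3}$. When they do, $r\le\eta/4$, and (7) gives $L_{\mathcal D}(\hat g)-r\ge0.075\,\eta/\sqrt n$.

For the expectation, note that $r$ never exceeds the fraction of non-dummy examples, whose second moment is at most $2\eta^2$. By Cauchy–Schwarz, the failure of (6) contributes at most $\sqrt6\,\eta/n$ to $Er$. Combining (6), (7) and (8),

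$$E[L_{\mathcal D}(\hat g)-r]\ge\frac\eta{8\sqrt n}-\frac{3\eta}n\ge\frac\eta{16\sqrt n}.$$

Each conclusion holds on average over $\mathcal D$, and hence for some $\mathcal D$. Since $\eta/\sqrt n\ge\eta^{3/4}(d/m)^{1/4}/\sqrt{12}$, the theorem follows. ∎

### F Proof of Theorem 4

We use a leave-one-out argument in the style of [15]. Put $\kappa(h)=R(h(\hat{\mathbf x}))$ on $V=V(\hat{\mathbf x},R)$. For $\mathbf z\in\mathcal X^{m'+1}$, let $v'(\mathbf z)$ be the value of the game (2) on $\mathbf z$, and let $\mathbf p(\mathbf z)$ attain it.

To predict at $x$, insert $x$ among the fresh examples at a uniformly random position. Let $\hat g(x)$ be the average, over that position, of the corresponding component of $\mathbf p$.

Condition on $(\hat{\mathbf x},R)$. The augmented sample $\mathbf z$ is i.i.d. and independent of the insertion position. So the conditional expected test loss is

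$$E_{\mathbf z}\,\ell(\mathbf p(\mathbf z),h^*(\mathbf z))\le E_{\mathbf z}v'(\mathbf z)+R(\hat{\mathbf y}).$$

By (2),

$$v'(\mathbf z)-v\le\sup_\mu(\hat P_{\mathbf z}-P)\varphi_\mu+\sup_\mu(P-\hat P_{\hat{\mathbf x}})\varphi_\mu,$$

where $\mu$ ranges over all finitely supported distributions on $\mathcal H$. Take expectations and apply (3) to each term. ∎

### G Proof of Theorem 5

Choose an even $N\ge1/\epsilon$ with $2e^{-2\epsilon^2N}\le\epsilon/2$, and let $\mathcal D_{\mathcal X}$ be uniform on $\mathcal X=[N]$. For $m\ge N$, a sample $\mathbf x$ defines the labeling function $z(a)=(-1)^{x_a}$. This function is uniformly distributed on $\{\pm1\}^{\mathcal X}$.

For each $S\subseteq[N]$ of size $\lceil(1/2+\epsilon)N\rceil$, let $R_S$ be the hard function that requires label $z(x_i)$ whenever $x_i\notin S$. Let $\mathcal R(\mathbf x,\mathbf y)$ consist of the $R_S$ with $R_S(\mathbf y)=0$, or of all the $R_S$ if there are none. This family is separable and reciprocal.

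If the sample covers $\mathcal X$, the learner reads $S$ off $R_S$, and predicts $-z$ on $S$ and $z$ elsewhere. Otherwise it predicts arbitrarily.

Fix $h^*$. The set $W=\{a:h^*(a)\ne z(a)\}$ is uniformly random. For large $m$, the following hold together with probability at least $1-\epsilon$:

- $\big||W|-N/2\big|\le\epsilon N$;
- the sample covers $\mathcal X$;
- the empirical distribution is within $\epsilon$ of uniform in total variation.

On this event, the available functions are exactly the $R_S$ with $S\supseteq W$, and each has $R_S(\hat{\mathbf y})=0$. The learner's error is $|S\setminus W|/N\le2\epsilon+1/N\le3\epsilon$. The version space contains two functions that disagree throughout $S$, and $S$ has empirical mass at least $1/2$. Hence $v\ge1/4$. ∎
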